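# Tight Average Price of Anarchy for Replicator Dynamics and Gradient Descent in Nonnegative Two-Agent Identical-Interest Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Average Price of Anarchy* (APoA) compares the optimal welfare with the expected welfare that a learning dynamic reaches from a uniformly random start. In symmetric $2\times2$ coordination games whose payoff-dominant equilibrium is risk-dominant, Sakos et al. (2024) showed that gradient descent (GD) has APoA at most 2 and performs at least as well as replicator dynamics (RD). We determine how far these conclusions extend to two-agent $m\times m$ games with identical nonnegative payoffs, for both dynamics in continuous time. As $m\to\infty$, the largest APoA in this class is $(2+o(1))\,m/\ln m$ for RD and $\Theta(m/\sqrt{\ln m})$ for GD. Thus the constant bound becomes almost linear, and the worst-case ranking of the two dynamics reverses by an unbounded factor. Both lower bounds are attained by symmetric games, and both also hold on open sets of games.

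## 1 Introduction

Agents who share one payoff function can still settle on a poor equilibrium. The Price of Anarchy is unbounded already with two agents and two actions, but it ignores how rarely the worst equilibrium may be reached. The APoA of Panageas & Piliouras (2016) corrects this by weighting each outcome by the volume of its region of attraction.

Sakos et al. (2024) used the APoA to compare members of the family of $q$-replicator dynamics (QRD), which contains GD and RD. In a symmetric $2\times2$ coordination game with identical payoffs, payoff- and risk-dominance coincide. Their Theorems 4.6 and 4.8 then show that GD is at least as good as RD and is within a factor of 2 of optimal. Their experiments show the same picture in diagonal identical-interest games with up to 20 actions. This raises two questions about identical-interest games in general: 1) how large can the APoA become as the number of actions grows, and 2) does GD keep its advantage?

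**Model and Contributions.** We answer both questions for two agents with $m$ actions each and a common nonnegative payoff matrix.

In Section 3, a simple example shows that every QRD can have APoA at least $(1-o(1))\,m/\ln m$ (Proposition 3.2). For RD the same family gives $(2-o(1))\,m/\ln m$, and we prove that no game in the class is asymptotically worse (Theorem 3.3). The key is that RD cannot be intercepted. If the optimal actions receive a head start somewhat larger than the payoff the agents would otherwise reach, then the outcome is within a factor $m^{o(1)}$ of optimal.

In Section 4, we show that GD can be intercepted. Its trajectories merge at the boundary of the simplex, and we use this to build a noise-free detector into the game. The detector notices when the optimal actions start to grow, and diverts the agents to a mediocre equilibrium. This gives APoA $\Omega(m/\sqrt{\ln m})$, and we prove a matching upper bound (Theorem 4.1). The constants in the construction are large, so the separation from RD is asymptotic.

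**Related Work.** Constant APoA bounds for RD in $2\times2$ coordination games are due to Panageas & Piliouras (2016) and, in discrete time, Mehta et al. (2015). Zhang & Hofbauer (2015) study the corresponding regions of attraction. Golman & Page (2010) show that replicator and best-response dynamics can have almost disjoint regions of attraction in $3\times3$ games.

For general bimatrix games, Hirota (2026a) gives inner approximations of these regions under RD, and Hirota (2026b) shows that their volumes can be noncomputable. Piliouras et al. (2026) make the APoA unbounded in $2\times2$ congestion games by translating costs. With nonnegative common payoffs, by contrast, it is trivially at most $m^2$. We know of no earlier improvement on this bound, and of no earlier lower bound for this class that grows with $m$.

Our proofs compute no separatrices. For RD we use the classical passage to a Lotka–Volterra system and Fisher's argument that the mean payoff increases (Hofbauer & Sigmund, 1998), which we apply to the difference of two solutions. For GD we use a continuous-time form of the regret inequality of Zinkevich (2003). The fact that GD trajectories can merge is well known (Lahkar & Sandholm, 2008).

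## 2 Preliminaries: Games, Dynamics and Performance

**Game-theoretic model.** Both agents receive $A_{ij}$ at the action profile $(i,j)$, where $A\ne0$ is a nonnegative $m\times m$ matrix. A mixed profile is a pair $z=(x,y)$ of probability vectors. The common payoff $\Phi(z)=x^\top Ay$ is a potential, and the social welfare is $2\Phi$. We rescale and relabel so that $A_{11}=\max_{ij}A_{ij}=1$, and write
$$S=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad b=(e_1,e_1).$$
Norms are Euclidean unless marked, and vector inequalities are coordinatewise.

**Behavioral-learning model.** Let $u=Ay$. For $q>0$, the first agent's QRD are
$$\dot x_i=x_i^q\Big(u_i-\frac{\sum_kx_k^qu_k}{\sum_kx_k^q}\Big),$$
and the second agent's are defined symmetrically. RD is the case $q=1$.

GD, the case $q=0$, is the projection dynamic $\dot z\in Sz-N(z)$, where $N(z)$ is the normal cone of the product of simplices. Its solutions are unique, Lipschitz in time, and continuous in $A$ on bounded time intervals. Any two solutions satisfy (Brézis, 1973)
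$$\|\hat z(t)-z(t)\|\le e^{\|A\|t}\|\hat z(0)-z(0)\|,\tag{1}$$
where $\|A\|$ is the operator norm. Let $\lambda_x\ge0$ be the unweighted mean of $u$ over the support of $x$. For almost every $t$,
$$\dot x_i=u_i-\lambda_x\ \text{ if }x_i>0,\qquad \dot x_i=0\ge u_i-\lambda_x\ \text{ if }x_i=0.\tag{2}$$
In particular, $\dot\Phi=\|\dot z\|^2$ and $\frac{d}{dt}\frac12\|x\|^2=\Phi-\lambda_x$.

**Average performance.** The potential is nondecreasing under every QRD. Let $v(z)$ be its limit from the initial condition $z$. (For $0<q<1$, fix any measurable choice of solutions.) With $z$ drawn from the uniform measure $\mu$, define
$$\mathrm{APoA}_q(A)=\frac{\max_{ij}A_{ij}}{\mathbb E\,v(z)}.$$
This agrees with the definition of Sakos et al. (2024) on their *perfectly-regular potential games* (PRPGs), which include almost every $A$. Let $\mathcal W_q(m)$ be the supremum of $\mathrm{APoA}_q(A)$ over all nonzero nonnegative $m\times m$ matrices.

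Both upper bounds compare an initial condition $z$ with its *boost* $B_s(z)=(z+sb)/(1+s)$. Since $B_s$ is a homothety in dimension $2(m-1)$, every measurable set $\Omega$ satisfies
$$\mu(B_s(\Omega))=(1+s)^{-2(m-1)}\mu(\Omega)\ge e^{-2ms}\mu(\Omega).\tag{3}$$

## 3 Performance of Replicator Dynamics

### 3.1 A lower bound for all QRD

**Example 3.1** (One good convention against many poor ones). *Let $A^\varepsilon$ have $A^\varepsilon_{11}=1$, $A^\varepsilon_{ij}=\varepsilon$ for all $i,j\ge2$, and zeros elsewhere.*

At a random start, action 1 has probability about $1/m$. It therefore almost never survives once $\varepsilon$ is of order $(\ln m)/m$.

**Proposition 3.2.** *For a suitable $\varepsilon=\varepsilon(m)$, we have $\mathrm{APoA}_q(A^\varepsilon)\ge(1-o(1))\,m/\ln m$ for every $q\ge0$. For another choice of $\varepsilon$, we have $\mathrm{APoA}_1(A^\varepsilon)\ge(2-o(1))\,m/\ln m$.*

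### 3.2 The example is extremal for RD

**Theorem 3.3** (Worst-case APoA of RD). *As $m\to\infty$, $\mathcal W_1(m)=(2+o(1))\,m/\ln m$.*

To make Example 3.1 worse, one would lower $\varepsilon$ and add equilibria of intermediate payoff that catch the trajectories on which action 1 grows. The next lemma rules this out.

**Lemma 3.4** (No interception under RD). *For each $\delta\in(0,1/2)$, the following holds for all $m\ge m_0(\delta)$ and all nonnegative $A$ with $A_{11}=\max_{ij}A_{ij}=1$. If $0<s\le1$, all coordinates of $z$ are at least $m^{-3}$, and $v(z)\le(1-\delta)s$, then*
$$v(B_s(z))\ge m^{-\delta}.$$

The proof (Appendix A) lifts RD to an order-preserving system that explodes in finite time. The boosted solution explodes while the original one is still bounded, and we study their difference in two steps. First, the difference stays small until shortly before the explosion. Second, its normalized payoff is almost nondecreasing. A small mass can explode that quickly only if its payoff is high, and this payoff is inherited by the limit.

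## 4 Performance of Gradient Descent

**Theorem 4.1** (Worst-case APoA of GD). *There is an absolute constant $c>0$ such that, for all sufficiently large $m$,*
$$c\,\frac m{\sqrt{\ln m}}\le\mathcal W_0(m)\le9\,\frac m{\sqrt{\ln m}}.$$

All proofs for this section are in Appendix B.

### 4.1 A game that intercepts GD

We make no attempt to optimize constants. Set
$$K=15000\sqrt{\ln m},\qquad\varepsilon=K/m,\qquad\theta=e^{K/5}.$$
Note that $\theta=m^{o(1)}$, and that $\theta$ outgrows every power of $\ln m$. Split the actions $2,\dots,m$ into four groups: *high* $H$, *low* $L$, *fuse* $F$ and *reservoir* $R$. Their sizes are
$$|H|=\lceil m/\theta\rceil,\qquad|L|=\lceil m/1000\rceil,\qquad|F|=\lceil m/(1000\ln m)\rceil,$$
with $R$ containing the rest.

Let $g_i$ be $0$ on $R$, $1$ on $F$, and $3$ on $L\cup H$. Let $\chi_{ij}=1$ if one of $i,j$ is in $R$ and the other is in $L\cup H$, and $\chi_{ij}=0$ otherwise. Define the symmetric matrix $A^*$ by $A^*_{11}=1$ and, for $i,j\ge2$,
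$$A^*_{1j}=A^*_{j1}=\frac{\mathbf 1[j\in H]}{m^2},\qquad A^*_{ij}=\varepsilon(8+g_i+g_j-10\chi_{ij})+\frac{K\,\mathbf 1[i,j\in L]}{|L|}+\frac{K\,\mathbf 1[i,j\in H]}{|H|}.$$
For large $m$, all entries with $i,j\ge2$ lie in $[\varepsilon,2\varepsilon\theta]$.

**Proposition 4.2.** *Under GD in $A^*$, we have $\mathbb E\,v=O(\varepsilon)$.*

The reservoir first drives all of $L\cup H$ to exactly zero, which erases the randomness in these coordinates. The fuse then drains the reservoir. The groups $L$ and $H$ re-enter with equal probability per action, and this balance is unstable at rate $K$.

Except with probability about $1/\theta$, action 1 has died out by then, and the payoff stays $O(\varepsilon)$. If action 1 survives, its tiny coupling to $H$ tips the balance within time $O((\ln m)/K)$. This is too short for action 1 to take over, and the payoff ends at $O(\varepsilon\theta)$.

### 4.2 Interception cannot be faster

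The upper bound rests on one inequality, which we use twice.

**Lemma 4.3.** *Let $f\in\mathbb R^{2m}$ be a probability vector with $Sf\ge\sigma f$ for some $\sigma>0$. Let $w(z)\in\mathbb R^{2m}$ have coordinates $x_i-\frac12(\|x\|^2-\frac1m)$ and $y_j-\frac12(\|y\|^2-\frac1m)$. Then every GD trajectory satisfies*
$$f\cdot w(z(0))\le\int_0^\infty e^{-\sigma t}\,\Phi(z(t))\,dt.$$

Suppose that $\mathbb E\,v=k/m$. Applied to a Perron vector of $S$, the lemma gives $\|A\|\le2k$. By (1), a small boost then has almost no effect on the potential for time $\Omega((\ln m)/k)$.

Applied to $f=b/2$, the lemma shows that this delay raises the final payoff to $e^{\Omega((\ln m)/k)}/m$. The boost costs only a factor $e^{-O(k)}$ in probability, so $k=\Omega(\sqrt{\ln m})$.

### 4.3 Replicator dynamics versus gradient descent

Theorem 3.3 and Proposition 4.2 immediately give the following.

**Corollary 4.4.** *In the symmetric game $A^*$, the expected limiting welfare of RD exceeds that of GD by a factor $\Omega(\sqrt{\ln m})$.*

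Our examples contain duplicate actions, but the bounds do not depend on exact ties.

**Proposition 4.5.** *For all large $m$, the lower bounds of Theorems 3.3 and 4.1 each hold on a nonempty open set of positive matrices. Hence both theorems remain true when the supremum is restricted to PRPGs.*

**Remark 4.6** (Risk dominance). In both examples, all entries other than $A_{11}$ are at most $m^{-1+o(1)}$. The optimum is therefore $p$-dominant (Morris et al., 1995) with $p=m^{-1+o(1)}$. It is also the least risky pure equilibrium under the deviation-loss criterion that Sakos et al. (2024) use for larger games. However, it is not a best response to the uniform distribution, and the examples are not diagonal.

## 5 Conclusion

In two-agent games with identical nonnegative payoffs, the worst-case APoA is $(2+o(1))\,m/\ln m$ for RD and $\Theta(m/\sqrt{\ln m})$ for GD. Neither the constant guarantee nor the advantage of GD extends from the symmetric $2\times2$ case to this class. The exact order for other values of $q$, the leading constant for GD, and the case of more agents remain open.

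## A Deferred Proofs: Section 3

Throughout the appendices, $m$ is sufficiently large. We use the *comparison principle* (Smith, 1995): if each component of a smooth vector field is nondecreasing in the other coordinates, then a subsolution that starts below a supersolution stays below it.

**Proof of Proposition 3.2.** Let $\alpha=\varepsilon/(1+\varepsilon)$. For the first agent, action 1 earns $(1+\varepsilon)(y_1-\alpha)$ more than every other action. Hence $\{x_1,y_1<\alpha\}$ is forward invariant under every QRD, and $\Phi\le\varepsilon+\alpha^2$ on this set. Also,
$$\mu(x_1\ge a)=(1-a)^{m-1}\le e^{-(m-1)a}.$$
Choosing $(m-1)\alpha=\ln m$ gives $\mathbb E\,v\le\varepsilon+\alpha^2+2/m=(1+o(1))(\ln m)/m$.

For RD, put $\beta=(x_1+y_1)/2$. Then
$$\frac{2\dot\beta}{1+\varepsilon}=-\tfrac12(x_1-y_1)^2(1-2\beta)-(\alpha-\beta)\big(x_1(1-x_1)+y_1(1-y_1)\big).$$
So $\beta(0)<\alpha$ implies $\beta\to0$ and $v=\varepsilon$. Let $r=2(m-1)\alpha$. Comparison with two independent exponential variables gives $\mu(\beta\ge\alpha)\le(1+r)e^{-r}$. Choosing $r=\ln m+\ln\ln m$ gives $\mathbb E\,v\le\varepsilon+O(1/m)=(1+o(1))(\ln m)/(2m)$. ∎

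**Proof of Lemma 3.4.**

*The lift.* Consider $\dot\zeta=\zeta\circ S\zeta$ for positive $\zeta=(\xi,\eta)$, where $\circ$ is the coordinatewise product. The sums $\sum_i\xi_i$ and $\sum_j\eta_j$ have the same derivative $\xi^\top A\eta$. If they start equal, call their common value $Z$. Then $\zeta/Z$ follows RD in the time $\int Z\,d\tau$, and
$$\frac d{d\tau}\frac1Z=-\Phi(\zeta/Z).\tag{4}$$
Since $\Phi$ is positive and nondecreasing, $Z$ explodes in finite time. Since $Z\ge\dot Z/Z$, the RD time tends to infinity at the explosion, so $\Phi$ tends to its RD limit.

All coordinates of $\zeta$ and $S\zeta$ are nondecreasing. Integrating $\frac d{d\tau}\ln\zeta_i=(S\zeta)_i$ therefore gives
$$h\,\|S\zeta(\tau)\|_\infty\le\ln\frac{Z(\tau+h)}{\min_i\zeta_i(0)}.\tag{5}$$

Let $\zeta$ start at $z$, and let $\hat\zeta$ start at $z+sb$. Hats refer to the second solution, and $\hat v=v(B_s(z))$. Let $T$ be the explosion time of $\hat\zeta$. By (4), $T\ge1/2$. Since $A_{11}=1$, both coordinates of $\hat\zeta$ for action 1 are at least $s/(1-s\tau)$, so $T\le1/s$. By comparison, $d=\hat\zeta-\zeta\ge0$. Put
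$$W=\hat Z-Z=\tfrac12\mathbf 1^\top d,\qquad\gamma=\delta^2/32,\qquad\tau_1=(1-\gamma)T.$$

*Bounds on the rates.* By (4) and the hypothesis, $\zeta$ exists up to time $(1+\delta)/s$, and $Z\le\delta^{-2}$ until then. Applying (5) with $h=\delta/s$ gives
$$U:=\|S\zeta(T)\|_\infty\le\frac{4\ln m}{\delta T}.\tag{6}$$
Next, $\hat\Phi\ge m^{-6}$, so (4) gives $\hat Z(\tau)\le m^6/(T-\tau)$. Applying (5) with $h=\gamma T/4$ gives
$$\|S\hat\zeta(\tau)\|_\infty\le\hat U:=\frac{40\ln m}{\gamma T}\qquad\text{for }\tau\le(1-\gamma/2)T.\tag{7}$$

*Step 1: the difference is small at time $\tau_1$.* Let $D(\tau)=\int_0^\tau d$ and $M=\operatorname{diag}(\hat\zeta(\tau_1))\,S$, and take $\tau\le\tau_1$. A coordinate that was not boosted satisfies
$$d_i=\hat\zeta_i\big(1-e^{-(SD)_i}\big)\le(MD)_i.$$
The two boosted coordinates satisfy $d_i\le\hat\zeta_i\le\hat U$, by (7) and $A_{11}=1$. Thus $\dot D=d\le MD+\hat Ub$, and comparison gives
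$$d(\tau_1)\le\hat U\,e^{M\tau_1}b.$$

To bound the matrix exponential, let $p(r)=\mathbf 1+rS\hat\zeta(\tau_1+r)$. Differentiating,
$$p'(r)=S\operatorname{diag}(\hat\zeta(\tau_1+r))\,p(r)\ge M^\top p(r).$$
Comparison and (7) give $e^{M^\top r}\mathbf 1\le p(r)\le(1+20\ln m)\mathbf 1$ for $r\le\gamma T/2$. At most $2/\gamma$ such intervals cover $[0,\tau_1]$. Hence $e^{M^\top\tau_1}\mathbf 1\le Q\mathbf 1$, where $Q=(1+20\ln m)^{2/\gamma}$. It follows that
$$W(\tau_1)\le\tfrac12\hat U\,b^\top e^{M^\top\tau_1}\mathbf 1\le\hat UQ.\tag{8}$$

*Step 2: the payoff of the difference is almost monotone.* Let $G=\frac12d^\top Sd>0$. We have
$$\dot d=d\circ Sd+d\circ S\zeta+\zeta\circ Sd.$$
Summing the coordinates gives $\dot W=G+d^\top S\zeta\le G+2UW$. All three terms of $\dot d$ are nonnegative, so Cauchy–Schwarz gives
$$\dot G\ge\sum_id_i(Sd)_i^2\ge\frac{2G^2}W.$$
Thus $\varphi=G/W^2$ satisfies $(\ln\varphi)'\ge-4U$. As $\tau\to T$, $\zeta$ stays bounded and $W\to\infty$, so $\varphi\to\hat v$. Hence $\varphi(\tau)\le\hat v\,e^{4U(T-\tau)}$. On $[\tau_1,T)$, using (6),
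$$-\frac d{d\tau}\frac{e^{2U(\tau-\tau_1)}}W\le\varphi\,e^{2U(\tau-\tau_1)}\le\hat v\,e^{4U\gamma T}\le\hat v\,m^{\delta/2}.$$
Integration gives $1/W(\tau_1)\le\gamma T\,\hat v\,m^{\delta/2}$. By (8),
$$\hat v\ge\frac{m^{-\delta/2}}{40\,Q\ln m}\ge m^{-\delta}$$
for $m\ge m_0(\delta)$. ∎

**Proof of Theorem 3.3.** The lower bound is Proposition 3.2. For the upper bound, fix $\delta\in(0,1/2)$, let $s=(1-2\delta)(\ln m)/(2m)$, and suppose that $\mathbb E\,v\le(1-\delta)^2s$.

By Markov's inequality, $v\le(1-\delta)s$ with probability at least $\delta$. Some coordinate is below $m^{-3}$ with probability at most $2/m$. So Lemma 3.4 applies on a set of measure at least $\delta/2$. By (3),
$$\mathbb E\,v\ge\tfrac\delta2\,e^{-2ms}\,m^{-\delta}=\tfrac\delta2\,m^{-1+\delta}>s,$$
a contradiction. Hence $\mathbb E\,v>(1-\delta)^2s$ for every $A$ once $m$ is large. Since $\delta$ is arbitrary, the theorem follows. ∎

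## B Deferred Proofs: Section 4

Differential inequalities below hold for almost every time. In the analysis of $A^*$, every statement also holds with the agents exchanged.

**Proof of Proposition 4.2.** Write $x_G$ for the total probability of a group $G$, and $u_G$ for the common payoff of its actions. Put
$$\delta_x=\frac{x_H}{|H|}-\frac{x_L}{|L|},\qquad\kappa=\varepsilon\sum_{j\ge2}(8+g_j)y_j\le11\varepsilon.$$
The first agent's payoffs are $u_1=y_1+y_H/m^2$ and
$$\begin{aligned}u_R&=\kappa-10\varepsilon\,y_{L\cup H},& u_L&=\kappa+3\varepsilon(1-y_1)-10\varepsilon\,y_R+Ky_L/|L|,\\ u_F&=\kappa+\varepsilon(1-y_1),& u_H&=u_L+K\delta_y+y_1/m^2.\end{aligned}$$

*Good starts.* Call a start *good* if each agent's strategy satisfies three conditions:

- every coordinate is at most $4(\ln m)/m$;
- the squared norm is at most $3/m$;
- the mean coordinate on each of $L$ and $H$ is at most $3/(2m)$.

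Represent a uniform strategy by normalized independent exponential variables. A union bound, Chebyshev's inequality and Chernoff's bound, respectively, show that each condition fails with probability $O(1/m)$. Fix a good start.

For $i,j$ in the same group, (2) shows that $(x_i-x_j)_+$ is nonincreasing. So equal coordinates within a group stay equal. Also, if one coordinate of a group is zero, then all of its coordinates are at most their initial values. By Cauchy–Schwarz,
$$|G\cap\operatorname{supp}x|\ge\min\{|G|,\ x_G^2\,m/3\}.\tag{9}$$

*Step 1: action 1.* Let $\mathcal T=\{x_1,y_1<\varepsilon/4\}$. In $\mathcal T$, every action other than 1 earns at least $\varepsilon(1-y_1)>u_1$. If $x_1>0$, then
$$\dot x_1\le\tfrac12\big(u_1-\varepsilon(1-y_1)\big)\le-\varepsilon/4.$$
So within one time unit of entering $\mathcal T$, we have $x_1=y_1=0$ forever, and then $v\le2\varepsilon\theta$.

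In general, $a=x_1+y_1+2/m^2$ satisfies $\dot a\le a$. Put $t_0=(\ln m)/K$ and $t_*=K/10=2.25\cdot10^7\,t_0$. Then
$$a(t)\le\frac{9\sqrt\theta\,\ln m}m\le\frac\theta{3m}\qquad\text{for }t\le t_*.\tag{10}$$
While $a\le\theta/m$, the payoff formulas give
$$u_F\ge u_R+\varepsilon/2,\qquad\text{and}\qquad u_L,u_H\ge u_F+\varepsilon/2\ \text{ if }y_R\le1/8.\tag{11}$$

*Step 2: $L\cup H$ is erased at time $2t_0$.* Consider times $t\le2t_0$, for as long as $x_R,y_R\ge3/4$ and both agents' mean coordinates on $L$ and on $H$ are at most $2/m$. During this period,
$$u_L,u_H\le\kappa-2.4\varepsilon,\qquad u_R,u_F\ge\kappa-0.03\varepsilon.$$
By (9), $L\cup H\cup\{1\}$ makes up at most a fraction $0.006$ of the support. Payoffs are nonnegative, so $\lambda_x\ge\kappa-0.1\varepsilon$. Every positive coordinate in $L\cup H$ therefore decreases at rate at least $2\varepsilon$.

Moreover, $u_F\le12\varepsilon$ gives $x_F\le28|F|(\ln m)/m\le0.03$, and hence $x_R\ge0.9$. Both assumed conditions thus persist until $2t_0$. At that time, all coordinates in $L\cup H$ are zero for both agents.

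From then on, coordinates are equal within $L$ and within $H$. By (2),
$$\dot\delta_x\ge K\delta_y+y_1/m^2\ \text{ if }x_L>0,\qquad\dot\delta_x\le K\delta_y+y_1/m^2\ \text{ if }x_H>0.\tag{12}$$
Since $\delta_x<0$ implies $x_L>0$, Grönwall's inequality for the sum of the negative parts gives $\delta_x,\delta_y\ge0$ for all $t\ge2t_0$.

If the start lies in $\mathcal T$, then $x_1=y_1=0$ from time $1\le2t_0$ on. The same argument then applies to the positive parts and gives $\delta_x=\delta_y=0$. All payoffs remain at most $14\varepsilon+K/|L|$, so
$$v\le1014\,\varepsilon\qquad\text{for good starts in }\mathcal T.\tag{13}$$

Steps 3–5 show that every good start eventually enters $\mathcal T$. Let $T$ be the first time at which $x_H+y_H=\theta^{-1/2}$, with $T=\infty$ if there is none. By Step 2, $T>2t_0$. Put $t_1=1.7\cdot10^7\,t_0$.

*Step 3: the reservoir drains.* Suppose that $T>t_1$. Then $\Phi\le1015\,\varepsilon$ on $[0,t_1]$.

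If $x_R>1/10$, then by (9) at least $|F|$ actions of $R$ are in the support. By (11), either $\lambda_x\ge u_R+\varepsilon/4$ or $\lambda_x\le u_F-\varepsilon/4$. In both cases, at least $|F|$ coordinates move at speed at least $\varepsilon/4$, so
$$\dot\Phi\ge\frac{|F|\varepsilon^2}{16}\ge\frac{\varepsilon}{16000\,t_0}.$$
Consequently $x_R,y_R\le1/10$ at some time before $t_1$.

This condition persists while $a\le\theta/m$. Indeed, suppose that $x_R,y_R\le1/8$. By (9) and (11), at least $|H|$ supported actions earn at least $u_R+\varepsilon/2$. Only action 1 can earn less than $u_R$, and by at most $11\varepsilon$. Hence $\lambda_x\ge u_R$ and $\dot x_R\le0$.

*Step 4: a surviving action 1 is detected.* From now on, suppose that the trajectory avoids $\mathcal T$ during $[0,t_*]$. Then $x_1+y_1\ge1/m$ on this interval. We claim that $T\le t_1+4t_0$.

Assume otherwise, and consider $t\in[t_1,t_1+4t_0]$. If $x_L=0$, then $x_F\ge1/2$ by Step 3, so all of $F$ is supported by (9). By (11),
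$$\sum_{i\in\operatorname{supp}x}(u_i-u_L)\le-\frac{|F|\varepsilon}2+K\theta^{-1/2}+\frac{2\theta}m<0.$$
This gives $u_L>\lambda_x$, contrary to (2). Thus $x_L,y_L>0$ for almost all such $t$. By (12), $\delta=\delta_x+\delta_y\ge0$ satisfies $\dot\delta\ge K\delta+m^{-3}$. It follows that
$$\delta(t_1+4t_0)\ge\frac{m^4-1}{Km^3}>2,$$
which is impossible. This proves the claim.

*Step 5: $H$ takes over.* The column sums of $A^*$ are at most $16K$. If $t\le t_*$ and $x_H\le3/4$, then one of $R,F,L$ has probability at least $1/15$. By (9), $\lambda_x\le16K/|F|$. Since $u_H\ge Ky_H/|H|$,
$$\dot x_H\ge K(y_H-\nu),\qquad\text{where }\nu=16|H|/|F|=o(\theta^{-1/2}).$$
Compare $(x_H,y_H)$ with the solution of the two corresponding equalities that has the same value at time $T$. For that solution, the sum minus $2\nu$ grows like $e^{K(t-T)}$, while the difference decays. Its sum reaches $5/4$ within one time unit, and both of its entries stay below $3/4$ until then. Hence $x_H,y_H>0.6$ at some time $t_2\le T+1\le t_*$.

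After $t_2$, consider the period during which $x_H,y_H\ge1/2$ and $a\le\theta/m$. Here $u_H\ge\varepsilon\theta/3$, and all other payoffs are $o(\varepsilon\theta)$. So $x_H$ and $y_H$ are nondecreasing.

Call a time *slow* if $\min(\lambda_x,\lambda_y)<\varepsilon\theta/6$. At slow times, $\dot x_H+\dot y_H\ge K/6$, so these times have total length at most $6/K$. At all other times, each of $x_1,y_1$ decreases at rate at least $\varepsilon\theta/12$ while it is positive. Thus $a$ grows by a factor of at most $e^{6/K}<2$. By (10), the period never ends, and the trajectory eventually enters $\mathcal T$.

*Conclusion.* Every good start has $v\le2\varepsilon\theta$. A start lies outside $\mathcal T$ with probability at most $2(1-\varepsilon/4)^{m-1}\le2/\theta$. Together with (13), this gives
$$\mathbb E\,v\le1014\,\varepsilon+\frac2\theta\cdot2\varepsilon\theta+O(1/m)=O(\varepsilon).\qquad∎$$

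**Proof of Lemma 4.3.** By (2) and $\frac d{dt}\frac12\|x\|^2=\Phi-\lambda_x$, we have $\dot w\ge Sz-\Phi\mathbf 1$. Also $w\le z$, since $\|x\|^2,\|y\|^2\ge1/m$. Therefore $\psi=f\cdot w$ satisfies
$$\dot\psi\ge\sigma f\cdot z-\Phi\ge\sigma\psi-\Phi.$$
Multiply by $e^{-\sigma t}$ and integrate over $[0,\infty)$, using that $\psi$ is bounded. ∎

**Proof of Theorem 4.1.** The lower bound is Proposition 4.2. For the upper bound, let $k=m\,\mathbb E\,v$, and suppose that $k\le\frac19\sqrt{\ln m}$.

Since $\mathbb E\|x\|^2=2/(m+1)$, every coordinate of $w(z)$ has mean at least $1/(2m)$. By Perron–Frobenius, $S$ has a nonnegative eigenvector with eigenvalue $\|A\|$. Apply Lemma 4.3 to this vector, use $\Phi\le v$, and take expectations. This gives $\|A\|\le2k$.

By Markov's inequality, the set
$$\Omega=\{z:\ v(z)\le4k/m,\ \|z\|^2\le16/m\}$$
has measure at least $1/2$. Put $s=(4k+8)/m$ and $T=(\ln m)/(8k)$. Let $z(t)$ start at some $z\in\Omega$, and let $\hat z(t)$ start at $B_s(z)$. For $t\le T$, inequality (1) and the bound $\frac d{dt}\|z\|^2\le4\Phi$ give
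$$\|\hat z(t)-z(t)\|\le2s\,m^{1/4},\qquad\|z(t)\|^2\le\frac{16+2\ln m}m.$$
Writing $d=\hat z(t)-z(t)$, we obtain
$$\Phi(\hat z(t))\le\Phi(z(t))+\|A\|\,\|d\|\big(\|z(t)\|+\|d\|\big)\le\frac{4k}m+m^{-5/4+o(1)}\le\frac{4k+1}m.$$

Now apply Lemma 4.3 to $\hat z$, with $f=b/2$ and $\sigma=1$. Since $\|\hat z(0)\|^2\le20/m$,
$$\frac{4k+2}m\le\frac s{1+s}-\frac5m\le f\cdot w(\hat z(0))\le\frac{4k+1}m+e^{-T}v(B_s(z)).$$
Hence $v\ge e^T/m$ on $B_s(\Omega)$. By (3),
$$k\ge\frac12\exp\Big(\frac{\ln m}{8k}-8k-16\Big)\ge\frac12\exp\Big(\frac{17}{72}\sqrt{\ln m}-16\Big).$$
For large $m$, this contradicts $k\le\frac19\sqrt{\ln m}$. ∎

**Proof of Proposition 4.5.** Call a set of actions $I$ *strict* if $A$ is constant on $I\times I$ and, for both agents, every action outside $I$ earns strictly less against each action in $I$. Near the face on which both agents use only $I$, the potential is maximized exactly on that face.

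Suppose that the trajectory from $z$ converges to such a face. Solutions depend continuously on the matrix over bounded times, and the potential is nondecreasing. So for $A'$ close enough to $A$, the trajectory from $z$ eventually stays in any prescribed neighborhood of the face. Hence $v_{A'}(z)\to v_A(z)$ as $A'\to A$. Bounded convergence now proves the claim for RD, with $I=\{2,\dots,m\}$ in Example 3.1.

For GD, Step 1 remains valid for matrices near $A^*$, so entering $\mathcal T$ still implies $v\le3\varepsilon\theta$. Under $A^*$, every good start enters the open set $\mathcal T$ in finite time. Hence $A^*$ has a neighborhood $\mathcal U$ in which the good starts that never enter $\mathcal T$ have measure at most $\varepsilon$.

Raise $g$ on $L$ from $3$ to $3+\eta$, with $\eta\in(0,0.01)$ small enough that the new matrix $A^\eta$ lies in $\mathcal U$. Consider a good start in $\mathcal T$. The erasure in Step 2 and the argument of Step 3 still apply, because their estimates have slack. Once action 1 has vanished, we have
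$$u_H=u_L+K\delta_y-\eta\varepsilon.$$
The argument for the positive parts in Step 2 gives $\delta_x,\delta_y\le0$ after time $2t_0$. Thus $x_H+y_H=O(1/\theta)$, and $T=\infty$.

By Step 3 and (11), from time $t_1$ on the actions in $L$ beat all others by at least $\eta\varepsilon$. So $x_L$ and $y_L$ increase at rate at least $|L|\eta\varepsilon/m$ until they reach 1. The set $L$ is strict, with payoff at most $1015\,\varepsilon$. By bounded convergence, for all matrices close enough to $A^\eta$, the good starts in $\mathcal T$ contribute at most $1016\,\varepsilon$ to $\mathbb E\,v$. By the choice of $\mathcal U$, the remaining starts contribute $O(\varepsilon)$.

Each of the two neighborhoods contains a nonempty open set of positive matrices. Perfect regularity depends only on the potential and holds almost everywhere (Sakos et al., 2024, Lemma B.2), so both open sets contain PRPGs. ∎
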